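# How Much Can Free Degrees Improve a Multiscale Density Estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A penalized likelihood estimator on recursive dyadic partitions can use one polynomial degree throughout, or it can choose a degree for each cell. This paper determines how much the second option can improve an algebraic rate of convergence at an individual density. The densities live on $[0,1]^d$ and are bounded above and away from zero. The cells are dyadic cubes, and each coefficient is penalized by a sufficiently large multiple of $\log n$.

Suppose that the free-degree estimator has squared Hellinger risk $O((\log n/n)^{2\alpha/(2\alpha+d)})$. If $d=1$, every fixed order $r>\alpha$ attains the same rate. If $d=2$, it attains this rate with $\log^2 n$ in place of $\log n$. If $d\ge3$, it attains this rate with $d+(d-2)\min(\alpha,1)$ in place of $d$. Both losses are sharp for every $\alpha>0$. Moreover, the densities at which the free-degree estimator attains the stated rate are closed under mixtures if and only if $d=1$. The main tool is an inverse inequality for variable-degree ($hp$) approximation.

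*Keywords:* nonparametric estimation, maxisets, $hp$-approximation

## I. FREE-DEGREE DENSITY ESTIMATION

Willett and Nowak [1] estimate a density by pruning a dyadic tree and fitting a non-negative polynomial on each leaf. Their fixed-degree estimator is nearly minimax over Besov classes. Their free-degree estimator also selects the degree on each leaf, and it converges at a nearly parametric rate for certain power functions.

These results concern the two extremes of smoothness. The question studied here concerns everything in between. *If the free-degree estimator converges at a given algebraic rate at some density, how fast must a fixed-degree estimator converge at that same density?* No smoothness class is prescribed. The answer turns out to depend on the dimension.

### A. Relation to Earlier Risk Bounds and Approximation Theory

The risk bounds in [1]–[3] start from a smoothness assumption and deduce a rate. This includes Akakpo's multivariate bounds [3], which allow locally chosen degrees. Such bounds do not say what a rate implies about the density. Autin, Le Pennec, Loubes and Rivoirard [4] address that converse for model selection in Gaussian white noise. They identify the *maxiset*, the set of functions at which a rate is attained, with an approximation class. Section III adapts their argument to penalized likelihood.

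The difficulty is then to understand the free-degree approximation classes. Root-exponential rates for power functions go back to DeVore and Scherer [5]. Near-best free-degree fits can be computed [6], and Canuto, Nochetto, Stevenson and Verani [7, Remark 2.1] prove optimality of an adaptive solver on the algebraic classes without describing those classes. Inverse theorems such as [8] hold the degree fixed. Their usual proof sums differences of successive fits. This fails for free degrees, because the difference of two fits with $M$ coefficients can require order $M^2$ coefficients.

The closest comparison theorem we know is that of Pekarskii and Petrushev: univariate rational functions and fixed-degree free-knot splines have the same algebraic approximation classes below saturation [9, §6.6]. We know of no such comparison for multivariate free-degree approximation.

### B. A Sharp Comparison in Every Dimension

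A polynomial of degree $k$ on $[0,1]$ resolves features of width about $\sqrt t/k$ at distance $t\ge k^{-2}$ from an endpoint. This effect underlies the classical rate doubling of the $p$-version finite element method [10]. To match that resolution with cubes in dimension $d$ takes about
$$k^d\int_{k^{-2}}^1t^{-d/2}\,dt$$
cubes, whereas the polynomial has about $k^d$ coefficients. The integral is bounded for $d=1$, logarithmic for $d=2$, and a power of $k$ for $d\ge3$.

We prove that this boundary effect determines the largest possible gain, however the partitions and degrees change with the sample size. We also show that for $d\ge2$ a free-degree rate can be lost by averaging two densities that each attain it.

Section II defines the estimators, and Section III reduces their risks to approximation errors. Section IV gives the comparison and its sharpness. Section V treats mixtures, and Section VI lists remaining questions. The proofs are in the Appendix.

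## II. PROBLEM FORMULATION

Let $\mathcal F$ be the set of densities $f$ on $[0,1]^d$ that satisfy $0<C_\ell\le f\le C_u<\infty$ for some constants, which the estimators do not know. The observations $Y_1,\dots,Y_n$ are independent with density $f\in\mathcal F$.

A recursive dyadic partition (RDP) is a finite partition of $[0,1]^d$ into dyadic cubes, called cells. A polynomial has *order* $k$ if its total degree is less than $k$. Its number of coefficients $\nu(k)$ satisfies $k^d/d!\le\nu(k)\le k^d$.

A *model* is an RDP with an order $k_I$ on each cell $I$. A piecewise polynomial $g$ always comes with its model, and its size is
$$D(g)=\sum_I\nu(k_I).$$
The index $r$ refers to fixed-degree models, in which every $k_I$ equals $r$. The index $*$ refers to free-degree models, and $\bullet$ stands for either.

Let $\Gamma_n^\bullet$ consist of the piecewise polynomial probability densities with $\nu(k_I)\le n|I|$ on every cell. This is the analogue of the resolution limit in [1]. For $n\ge\max(3,\nu(r))$, the penalized likelihood estimator is
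$$\hat f^\bullet\in\arg\min_{g\in\Gamma_n^\bullet}\Big\{-\sum_{i=1}^n\log g(Y_i)+\kappa D(g)\log n\Big\}.\tag{1}$$
Throughout, $\kappa\ge\kappa_0(d)$ is fixed, with $\kappa_0$ specified in Appendix A.

The criterion is additive over cells once each cell receives its empirical mass, so (1) is solved by tree pruning. The penalties in [1] are also of order $D(g)\log n$. The version used here has a larger constant and neither bins the data nor quantizes the coefficients.

The risk is
$$R_n^\bullet(f)=\mathbb E\,H^2(f,\hat f^\bullet),\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$
We write $\lambda_n=(\log n)/n$, and $\|\cdot\|$ is the $L_2$ norm. A *rate of exponent* $\gamma\in(0,1)$ is a function $\psi(\lambda)=\lambda^\gamma\log^b(1/\lambda)$ with $b\in\mathbb R$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,r,\alpha,\kappa$ and the density.

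## III. ESTIMATION ERROR AND APPROXIMATION ERROR

Define
$$Q_\bullet(f,\lambda)=\inf_g\{\|f-g\|^2+\lambda D(g)\}.$$
The infimum runs over all piecewise polynomials of the indicated type, with no constraint on sign, integral or resolution.

**Theorem 1.** *Let $f\in\mathcal F$ and let $\psi$ be a rate. Then $R_n^\bullet(f)=O(\psi(\lambda_n))$ if and only if $Q_\bullet(f,\lambda)=O(\psi(\lambda))$ as $\lambda\to0$. The same equivalence holds with $o$ or $\asymp$ in place of $O$.*

The proof is in Appendix A. Since $Q_*\le Q_r$, the free-degree estimator attains every rate that a fixed-degree estimator attains.

For $\alpha>0$, define the free-degree maxiset
$$\mathcal M_\alpha=\Big\{f\in\mathcal F:\ R_n^*(f)=O\big(\lambda_n^{2\alpha/(2\alpha+d)}\big)\Big\}.$$
Let $\sigma_M(f)$ be the smallest $L_2$ error of a free-degree fit of size at most $M$. For $f\in\mathcal F$, Theorem 1 gives
$$f\in\mathcal M_\alpha\iff\sigma_M(f)=O(M^{-\alpha/d}).\tag{2}$$
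Indeed, with $\gamma=2\alpha/(2\alpha+d)$, the bound $Q_*=O(\lambda^\gamma)$ says exactly that there are fits with squared error $O(\lambda^\gamma)$ and size $O(\lambda^{\gamma-1})$.

## IV. SHARP BOUNDS ON THE GAIN FROM FREE DEGREES

Put
$$a=\min(\alpha,1),\qquad d'=d+a\max(d-2,0),$$
and define
$$\rho(\lambda)=\begin{cases}\lambda^{2\alpha/(2\alpha+1)},&d=1,\\ \big(\lambda\log(1/\lambda)\big)^{\alpha/(\alpha+1)},&d=2,\\ \lambda^{2\alpha/(2\alpha+d')},&d\ge3.\end{cases}$$

**Theorem 2.** *If $f\in\mathcal M_\alpha$ and $r>\alpha d/d'$, then $R_n^r(f)=O(\rho(\lambda_n))$. In particular, this holds for every $r>\alpha$.*

Raising the fixed order does not remove the loss in dimensions two and higher.

**Theorem 3.** *For every $d\ge2$ and $\alpha>0$ there is a density $f\in\mathcal M_\alpha$ such that*
$$R_n^r(f)\asymp\rho(\lambda_n)\qquad\text{for every }r>\alpha d/d'.$$
*No fixed order has risk $o(\rho(\lambda_n))$ at this density.*

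For example, take $d=3$ and $\alpha=1$. A free-degree risk $O(\lambda_n^{2/5})$ guarantees a fixed-degree risk $O(\lambda_n^{1/3})$ and nothing better.

Theorem 2 also characterizes the nearly parametric behavior observed in [1]. It occurs exactly when every fixed order reaches its saturation exponent.

**Corollary 1.** *For $f\in\mathcal F$, the following are equivalent.*

1. *$R_n^*(f)=O(n^{-\gamma})$ for all $\gamma<1$.*
2. *For every $r$, $R_n^r(f)=O(n^{-\gamma})$ for all $\gamma<2r/(2r+d)$.*

The upper bounds rest on the following inverse inequality. It involves the function
$$G(z)=\int_0^1(\sqrt t+z)^{-d}\,dt .$$
As $z\to0$, this has order $1$ for $d=1$, order $\log(1/z)$ for $d=2$, and order $z^{2-d}$ for $d\ge3$.

**Lemma 1.** *Let $\theta=2r/(2r+d)$. There is $C=C(d,r)$ such that, for every $f\in L_2$, every free-degree piecewise polynomial $P$, and all $\lambda>0$, $K\ge1$ and $0<\varepsilon\le1$,*
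$$Q_r(f,\lambda)\le CK^{-\theta}Q_r(f,K\lambda)+C\Big[\|f-P\|^2+\varepsilon^2\|P\|_\infty^2+K\lambda D(P)\,G\big(\varepsilon+D(P)^{-1/d}\big)\Big].$$

Only one free-degree fit appears, so no differences of such fits are needed. For large $K$, the first term on the right can be absorbed at any rate of exponent below $\theta$.

Lemma 1, Theorem 2 and Corollary 1 are proved in Appendix B. Theorem 3 is proved in Appendix C.

## V. MIXTURES OF DENSITIES

A fixed-degree rate that holds at two densities also holds at their mixtures, because the two partitions can be overlaid. For free degrees this depends on the dimension.

**Theorem 4.** *Let $\alpha>0$. If $d=1$, then $\mathcal M_\alpha$ is convex. If $d\ge2$, there are $f_1,f_2\in\mathcal M_\alpha$ with $(f_1+f_2)/2\notin\mathcal M_\alpha$.*

By (2), the $hp$-approximation class $\{f\in L_2:\sigma_M(f)=O(M^{-\alpha/d})\}$ is therefore not a vector space when $d\ge2$.

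In the construction of Appendix C, $f_1$ is cheap to represent only on large cells, whose faces supply extra resolution. The density $f_2$ forces those cells to be split.

## VI. CONCLUSIONS AND OPEN QUESTIONS

At algebraic rates on $\mathcal F$, the largest gain of free degrees over a sufficiently high fixed degree is a constant in one dimension, a power of a logarithm in two, and a power of $n$ in three or more. The dimensions in which the rate can improve are exactly those in which the maxiset is not convex.

The results concern cubes and total degree. They do not cover the rectangles and direction-dependent degrees of [3], or densities that approach zero. The exact worst-case rate for a mixture of two members of $\mathcal M_\alpha$ also remains open for $d\ge2$.

## APPENDIX

### A. Proof of the Risk Theorem

The first lemma isolates an iteration of the kind used in [4].

**Lemma 2.** *Let $Q\ge0$ be finite and nondecreasing, and let $\psi$ be a rate of exponent $\gamma<\theta$. Suppose that, for each $K\ge1$ and all sufficiently small $\lambda$,*
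$$Q(\lambda)\le C_0K^{-\theta}Q(K\lambda)+A_K(\lambda),$$
*where $C_0$ does not depend on $K$.*

1. *If $A_K=O(\psi)$ for each $K$, then $Q=O(\psi)$. The same holds with $o$.*
2. *If $Q\asymp\psi$, then $\psi=O(A_K)$ for some $K$.*

**Proof of Lemma 2.** Put $q=Q/\psi$. Since $\psi(K\lambda)/\psi(\lambda)\to K^\gamma$, for small $\lambda$ we have
$$q(\lambda)\le2C_0K^{\gamma-\theta}q(K\lambda)+A_K(\lambda)/\psi(\lambda).$$
Choose $K>1$ so that the coefficient of $q(K\lambda)$ is at most $1/2$. The function $q$ is bounded on compact subintervals of $(0,1)$. If $A_K=O(\psi)$, iteration therefore bounds $q$ near zero. If $A_K=o(\psi)$, then also $\limsup q\le\frac12\limsup q$, so $q\to0$.

For the second claim, choose $K$ with $2C_0K^{\gamma-\theta}\limsup q<\liminf q$. ∎

We will twice use the normalized Fejér kernel
$$\Phi_k(\omega)=\Big(\frac{\sin(k\omega/2)}{k\sin(\omega/2)}\Big)^2 .$$
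It is a polynomial of degree $k-1$ in $\cos\omega$, with $\Phi_k(0)=1$. It is at least $c$ for $|\omega|\le1/k$, and at most $C(1+k|\omega|)^{-2}$ for $|\omega|\le\pi$.

The next lemma makes a fit bounded and positive at a cost independent of its degrees.

**Lemma 3.** *Let $f\in\mathcal F$ and let $g$ be a piecewise polynomial. There is a piecewise polynomial $P$ of the same type ($r$ or $*$) such that $C_\ell/2\le P\le C$, $D(P)\le CD(g)$, and*
$$\|f-P\|^2\le C\int\min\{|f-g|,|f-g|^2\}.$$
*If $g\ge0$, the right side is at most $CH^2(f,g)$.*

**Proof of Lemma 3.** The last statement follows from
$$(\sqrt f-\sqrt g)^2\ge\frac{(f-g)^2}{4C_u+2|f-g|}.$$
For the rest, work on one cell of order $k$, with its domain rescaled to the unit cube.

Lift functions to $(S^2)^d$ by setting $x_i=(1+\xi_{i,3})/2$. This map carries the uniform probability measure to Lebesgue measure. It identifies polynomials in $x_i$ with axially symmetric spherical polynomials of the same degree.

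The smoothed de la Vallée Poussin operator on $S^2$ commutes with rotations, reproduces polynomials of degree at most $k$, and produces polynomials of degree less than $2k$. It is bounded on $L_p$, $1\le p\le\infty$, uniformly in $k$ [11, §2.6]. In the free-degree case, let $V$ be its $d$-fold tensor product. In the fixed-degree case, let $V$ be the orthogonal projection onto polynomials of order $r$.

Put $q=Vf$, so that $\|q\|_\infty\le C$. Write $f-g=v_1+v_2$, where $v_1$ is the part on which $|f-g|>1$. Then
$$f-q=(1-V)v_1+(1-V)v_2 .$$
If $|s+t|\le C$, then $(s+t)^2\le2C|s|+4t^2$. Hence
$$\|f-q\|^2\le C(\|v_1\|_1+\|v_2\|^2),$$
which is the required error bound. It remains to enforce the lower bound.

In the fixed-degree case, $q$ has a bounded gradient. If $q<C_\ell/2$ somewhere, then $\|f-q\|^2\ge c$ and we take $P=1$. Otherwise we take $P=q$.

In the free-degree case, put $z=(C_\ell-q)_+\le|f-q|$. On each sphere, convolve $z$ with the kernel $\Phi_k^2$ of the geodesic distance, normalized to have integral one. The result $w$ is a polynomial of degree less than $2k$ in each $x_i$, with $0\le w\le C$ and $\|w\|\le\|z\|$. The normalized kernel is at least $ck^2$ at distances up to $1/k$.

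By Bernstein's inequality on great circles, $q$ is $Ck$-Lipschitz on $(S^2)^d$. Around any point where $q<C_\ell/2$, we therefore have $z\ge C_\ell/4$ on a product of caps of radius $c/k$. At such a point $w\ge c$. Thus $P=q+Aw$ has all the stated properties for a sufficiently large constant $A$. ∎

**Proof of Theorem 1.** We first prove that
$$R_n^\bullet(f)+\lambda_n\mathbb E D(\hat f)\le CQ_\bullet(f,\lambda_n),\tag{3}$$
using the coding argument of Barron and Cover [12] with upper brackets.

Legendre expansion gives $\|g\|_\infty\le k^d|I|^{-1/2}\|g\|$ for a polynomial of order $k$ on $I$. Hence $\|g\|_\infty\le k^{2d}|I|^{-1}\|g\|_1$, and every member of $\Gamma_n^\bullet$ is bounded by $(d!)^2n^2$.

In each admissible model of size $D$, choose a $1/n$-net of its densities in the supremum norm, with at most $(1+2(d!)^2n^3)^D$ elements. Add $1/n$ to each element. Every density in the model then lies below one of the resulting functions $b$, and $\int b=1+1/n$.

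There are at most $8^D$ models of size $D$: the tree takes at most $2D$ bits, and the numbers $\nu(k_I)$ form a composition of $D$. Hence $\sum_b n^{-\kappa_1D(b)}\le1$ for some $\kappa_1=\kappa_1(d)$. Set $\kappa_0=4\kappa_1$.

Let $\hat b\ge\hat f$ be a bracket from the selected model, and put $\mathcal A(b)=\int\sqrt{fb}$. We have
$$\mathbb E\sum_b n^{-\kappa_1D(b)}\mathcal A(b)^{-n}\prod_i\sqrt{b(Y_i)/f(Y_i)}\le1 .$$
Keeping only the term $\hat b$ and applying Jensen's inequality gives
$$\mathbb E\Big[-n\log\mathcal A(\hat b)+\tfrac12\sum_i\log\frac{\hat f(Y_i)}{f(Y_i)}-\kappa_1D(\hat f)\log n\Big]\le0 .$$
Since $H^2(\hat f,\hat b)\le1/n$,
$$-\log\mathcal A(\hat b)\ge\tfrac12H^2(f,\hat b)-\tfrac1{2n}\ge\tfrac14H^2(f,\hat f)-\tfrac1n .$$
The definition (1) now yields, for every $g\in\Gamma_n^\bullet$,
$$R_n^\bullet(f)+\kappa\lambda_n\mathbb ED(\hat f)\le2\int f\log(f/g)+2\kappa\lambda_nD(g)+4/n.\tag{4}$$

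To choose $g$, apply Lemma 3 to a near-minimizer for $Q_\bullet(f,\lambda_n)$, obtaining $P$. Let $k_0=1$ in the free-degree case and $k_0=r$ otherwise. Let $v$ be the smallest volume of a dyadic cube with $nv\ge\nu(k_0)$.

Merge all smaller cells into their ancestors of volume $v$. On the merged cells, and on any other cell with $\nu(k_I)>n|I|$, replace $P$ by the constant $1$ with order $k_0$. This does not increase the size, and it changes $P$ on a set of volume at most $CD(P)/n$.

The resulting function $P'\ge C_\ell/2$ belongs to an admissible model. For $g=P'/\int P'$,
$$\int f\log(f/g)\le\int\big[f\log(f/P')-f+P'\big]\le\int\frac{(f-P')^2}{P'}\le CQ_\bullet(f,\lambda_n).$$
Since $Q_\bullet(f,\lambda_n)\ge\lambda_n\ge1/n$, inequality (4) proves (3).

For the converse, apply Lemma 3 to $\hat f$ and take expectations. For every $\lambda>0$,
$$Q_\bullet(f,\lambda)\le CR_n^\bullet(f)+C\lambda\,\mathbb ED(\hat f).$$
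Given $K$ and a small $\lambda$, let $n$ be the first sample size with $\lambda_n\le K\lambda$. Then $\lambda_n\ge K\lambda/2$, and (3) gives
$$Q_\bullet(f,\lambda)\le CK^{-1}Q_\bullet(f,K\lambda)+CR_n^\bullet(f).$$
Every large $n$ arises in this way, by taking $\lambda=\lambda_n/K$. Lemma 2 with $\theta=1$, together with (3), proves all three equivalences. ∎

### B. Proof of the Inverse Inequality and the Upper Bounds

Put $\tau=2d/(2r+d)$, so that $\tau=2(1-\theta)$ and $r\tau=d\theta$. For a fixed smooth function, the $L_\tau$ size of its $r$th derivatives is known to govern adaptive approximation asymptotically [13]. The proof below makes this principle two-sided and nonasymptotic for polynomials, with explicit dependence on the degree. Step 2 is a maximal inequality of Peetre's type.

**Proof of Lemma 1.** Constants in this proof depend only on $d$ and $r$. Until Step 5, $P$ is a single polynomial of order $k$ on the unit cube.

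*Step 1: A mesh adapted to the degree.* Let
$$\omega(t)=\arccos(1-2t),\qquad\Delta(t)=\frac{\sqrt{t(1-t)}}k+\frac1{k^2}=\frac{\sin\omega(t)}{2k}+\frac1{k^2}.$$
The classical Bernstein–Markov inequality [14] states that, for a univariate polynomial $p$ of degree at most $mk$,
$$\Delta(t)^j|p^{(j)}(t)|\le C_{j,m}\|p\|_\infty,\qquad 0\le t\le1.\tag{5}$$

Partition $[0,1]$ into the maximal dyadic intervals $J$ with $|\omega(J)|\le1/k$. The arcsine measure is doubling, so $|\omega(J)|\asymp1/k$. Since $dt=\frac12\sin\omega\,d\omega$, it follows that $|J|\asymp\Delta(t)$ for $t\in J$.

Products of these intervals form boxes $B$. Write $h_{B,i}$ for their side lengths and $h_B$ for the shortest one. Number the intervals from left to right, and let $\delta(B,B')$ be one plus the $\ell_\infty$ distance between the indices of two boxes. We have
$$\Delta(t)\le\Delta(t')\big(1+k|\omega(t)-\omega(t')|\big),$$
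and hence $h_{B,i}\le C\delta(B,B')h_{B',i}$.

Let $h$ be the largest power of two not exceeding $\varepsilon/k$. Call $B$ *thin* if $h_B<h$, and *thick* otherwise. Every point of a thin box is within $C\varepsilon^2$ of the boundary, so the union $\Omega$ of the thin boxes has volume at most $C\varepsilon^2$. Each thick box is a union of dyadic cubes of side $h$, and therefore so is $\Omega$.

Set $N=\sum_B|B|\max(h_B,h)^{-d}$. Then
$$1\le N\le C\int_0^1\big(\Delta(t)+\varepsilon/k\big)^{-d}dt\le Ck^dG(\varepsilon+1/k).\tag{6}$$

*Step 2: Oscillation of the derivatives.* Define
$$u_B=\max_{|\beta|=r}\|\partial^\beta P\|_{L_\infty(B)},\qquad v_B=\max_{|\beta|=r,\ i}h_{B,i}\|\partial_i\partial^\beta P\|_{L_\infty(B)} .$$
Fix an integer $m$ with $m\tau>3d$. For $x\in B$, consider
$$b(y)=\prod_{i=1}^d\big[\Phi_k(\omega(y_i)-\omega(x_i))+\Phi_k(\omega(y_i)+\omega(x_i))\big]^m .$$
This is a polynomial of degree at most $mk$ in each variable. It satisfies $b(x)\ge1$, and $0\le b\le C\delta(B,B')^{-m}$ on $B'$.

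For $u=\partial^\beta P$, apply (5) to both terms on the right of $b\,\partial_iu=\partial_i(bu)-u\,\partial_ib$. This gives
$$v_B\le C\max_{B'}\delta(B,B')^{-m}u_{B'}.\tag{7}$$

Now put
$$w_B=|B|\min(1,h_B/h)^{r\tau},\qquad\Lambda=\sum_Bw_Bu_B^\tau .$$
Since $r\tau<d$, Step 1 gives $w_B\le C\delta(B,B')^{2d}w_{B'}$. By (7),
$$\sum_Bw_Bv_B^\tau\le C\sum_{B'}w_{B'}u_{B'}^\tau\sum_B\delta(B,B')^{2d-m\tau}\le C_1\Lambda .$$
Call $B$ *regular* if $v_B^\tau\le2C_1u_B^\tau$. The other boxes contribute at most $\Lambda/2$ to $\Lambda$.

By (5), $u_B\le C\|P\|_\infty h_B^{-r}$. For a thin box this implies
$$\lambda^\theta w_Bu_B^\tau\le C|B|\,\|P\|_\infty^{2(1-\theta)}(\lambda h^{-d})^\theta\le C|B|\big(\|P\|_\infty^2+\lambda h^{-d}\big).$$
Let $\Lambda_0$ be the sum of $|B|u_B^\tau$ over the boxes that are both thick and regular. We have shown that
$$\lambda^\theta\Lambda\le2\lambda^\theta\Lambda_0+C\big(\varepsilon^2\|P\|_\infty^2+\lambda N\big).\tag{8}$$

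*Step 3: An upper bound.* Divide a thick box into dyadic cubes of side $\ell\le h_B$, and use a Taylor polynomial of order $r$ on each. The squared error plus penalty is at most
$$C|B|\big(u_B^2\ell^{2r}+\lambda\ell^{-d}\big).$$
Take the largest dyadic $\ell\le h_B$ with $u_B^2\ell^{2r+d}\le\lambda$. The cost is then at most $C|B|(\lambda^\theta u_B^\tau+\lambda h_B^{-d})$.

On $\Omega$, use the zero polynomial on cubes of side $h$. Summing and applying (8) gives
$$Q_r(P,\lambda)\le C\big(\lambda^\theta\Lambda_0+\varepsilon^2\|P\|_\infty^2+\lambda N\big).\tag{9}$$

*Step 4: A lower bound.* Let $B$ be thick and regular, and let $\eta$ be a small power of two. Divide each side of $B$ into $1/\eta$ equal parts. Let $B^\circ$ be a resulting sub-box on whose closure $u_B$ is attained. On $B^\circ$, every $r$th derivative of $P$ oscillates by at most $d\eta v_B\le C\eta u_B$.

Consider a cube $L\subset B^\circ$ of side $\ell$, and the Taylor polynomial of $P$ of degree $r$ at its center. It differs from $P$ on $L$ by at most $C\eta u_B\ell^r$. One of its $r$th derivatives has magnitude at least $(1-C\eta)u_B$. By equivalence of norms on a space of fixed dimension, its $L_2(L)$ distance from the polynomials of order $r$ is at least $c(1-C\eta)u_B\ell^{r+d/2}$.

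Fix $\eta=\eta(d,r)$ small enough. Then every polynomial $q$ of order $r$ satisfies
$$\|P-q\|_{L_2(L)}^2\ge cu_B^2\ell^{2r+d}.$$
Since $s+t\ge s^{1-\theta}t^\theta$ for $s,t\ge0$, it follows that
$$\|P-q\|_{L_2(L)}^2+K\lambda\ge c(K\lambda)^\theta u_B^\tau|L|.\tag{10}$$

Tile each $B^\circ$ by its $|B|h_B^{-d}$ dyadic cubes of side $\eta h_B$. There are at most $N$ tiles in all.

Let $g$ be any fixed-degree piecewise polynomial. A nonempty intersection of a tile with a cell of $g$ is either the tile or the cell. So there are at most $N+D(g)$ such intersections. Summing (10) over them gives
$$c(K\lambda)^\theta\Lambda_0\le\|P-g\|^2+K\lambda\big(D(g)+N\big).$$
Substituting into (9), we obtain
$$Q_r(P,\lambda)\le CK^{-\theta}\big(\|P-g\|^2+K\lambda D(g)\big)+C\big(\varepsilon^2\|P\|_\infty^2+K\lambda N\big).\tag{11}$$

*Step 5: Summation over cells.* Now let $P$ be a free-degree piecewise polynomial. Apply (11) on each of its cells $I$, rescaling the domain and replacing $\lambda$ by $\lambda/|I|$. Multiply by $|I|$ and sum.

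Restricting $g$ to these cells increases its total size by at most $\nu(r)$ per cell. This increase is absorbed because each $N_I\ge1$. Thus (11) holds for $P$, with $N=\sum_IN_I$.

The function $G$ is decreasing and satisfies $G(z/A)\le A^dG(z)$ for $A\ge1$. Since $k_I\le CD(P)^{1/d}$, inequality (6) gives
$$\sum_IN_I\le CD(P)\,G\big(\varepsilon+D(P)^{-1/d}\big).$$
Finally, use
$$Q_r(f,\lambda)\le2\|f-P\|^2+2Q_r(P,\lambda),\qquad\|P-g\|^2\le2\|f-P\|^2+2\|f-g\|^2,$$
and take the infimum over $g$. ∎

**Proof of Theorem 2.** By (2) and Lemma 3, for every integer $k\ge2$ there is a fit $P$ with
$$D(P)\le Ck^d,\qquad\|f-P\|\le Ck^{-\alpha},\qquad\|P\|_\infty\le C .$$
Take $\varepsilon=k^{-\alpha}$ in Lemma 1. Since $\varepsilon+D(P)^{-1/d}\ge ck^{-a}$,
$$Q_r(f,\lambda)\le CK^{-\theta}Q_r(f,K\lambda)+CK\big(k^{-2\alpha}+\lambda k^dG(k^{-a})\big).$$
The quantity $k^dG(k^{-a})$ has order $k^2\log k$ for $d=2$, and order $k^{d'}$ otherwise. Choosing $k\asymp\rho(\lambda)^{-1/(2\alpha)}$ makes the last term $O(K\rho(\lambda))$.

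The exponent of $\rho$ is $2\alpha/(2\alpha+d')$. This is less than $\theta$ exactly when $r>\alpha d/d'$. Lemma 2 gives $Q_r(f,\lambda)=O(\rho(\lambda))$, and Theorem 1 completes the proof. ∎

**Proof of Corollary 1.** Under the first condition, $f\in\mathcal M_\alpha$ for all $\alpha$. Given $0<\gamma<2r/(2r+d)$, choose $\alpha$ so that $2\alpha/(2\alpha+d')$ lies strictly between these two numbers, and apply Theorem 2.

Conversely, Theorem 1 and $Q_*\le Q_r$ transfer each fixed-degree rate to the free-degree estimator. Let $r\to\infty$. ∎

### C. Proof of the Sharpness and Mixture Theorems

Fix an integer $s>2\alpha$, and a function $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\|\phi\|=1$.

For $i\ge1$ and a power of two $k\ge2^i$, let $\mathcal S(i,k)$ be the partition of the *layer* $[4^{-i},2\cdot4^{-i})$ into dyadic intervals of length $2^{-i}/k$. For a nonempty family $\mathcal S\subset\bigcup_i\mathcal S(i,k)$, put
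$$N(\mathcal S)=\sum_{J\in\mathcal S}|J|^{1-d},\qquad F[\mathcal S](x)=N(\mathcal S)^{-1/2}\sum_{J\in\mathcal S}|J|^{-d/2}\phi\Big(\frac{x_1-\inf J}{|J|}\Big).$$
Divide each slab $J\times[0,1]^{d-1}$ into *test cubes* of side $|J|$. There are $N(\mathcal S)$ test cubes, and $F[\mathcal S]$ has squared norm $1/N(\mathcal S)$ on each. It therefore has norm one, and its mean is zero. Note that
$$N(\mathcal S(i,k))=k^d2^{i(d-2)}.\tag{12}$$

For every $k'\ge1$, we claim that
$$\inf_{q\text{ of order }k'}\|F[\mathcal S]-q\|\le C(k/k')^s.\tag{13}$$
Regard $F=F[\mathcal S]$ as a function of one variable, with orthonormal Legendre coefficients $c_m$. Then
$$\sum_{m\ge s}\frac{(m+s)!}{(m-s)!}c_m^2=\int_0^1\big(t(1-t)\big)^s|F^{(s)}(t)|^2dt\le Ck^{2s},$$
because $t\le2k^2|J|^2$ on each $J\in\mathcal S$. This proves (13) for $k'\ge s$. For smaller $k'$, take $q=0$.

For a dyadic cube $I$, let $T_I$ move a function from the unit cube to $I$ by translation and dilation, preserving its $L_2$ norm. Write $T_j=T_{I_j}$ for the disjoint cubes $I_j=[2^{-j},2^{1-j})^d$, $j\ge1$.

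**Lemma 4.** *Suppose that $k_1\ge1$, $k_{j+1}\ge2k_j$, $\|F_j\|\le1$, and*
$$\sigma_M(F_j)\le C(k_j^d/M)^{s/d}\quad\text{for all }j\text{ and }M\ge1.\tag{14}$$
*Then $u=\sum_jk_j^{-\alpha}T_jF_j$ satisfies $\sigma_M(u)=O(M^{-\alpha/d})$.*

**Proof of Lemma 4.** On each $I_j$ with $k_j^d\le M$, use at most $(Mk_j^d)^{1/2}$ coefficients. Complete the partition with $O(1+\log M)$ cells on which the fit is zero. The total size is $O(M)$. Since $s>2\alpha$, the error is at most
$$C\sum_{k_j^d\le M}k_j^{-\alpha}(k_j^d/M)^{s/(2d)}+\sum_{k_j^d>M}k_j^{-\alpha}\le CM^{-\alpha/d}.\qquad∎$$

**Proof of Theorem 3.** For $d\ge3$, set
$$k_j=2^{\lceil j/a\rceil},\qquad\mathcal S_j=\mathcal S(j,k_j),\qquad f=1+c_0\sum_jk_j^{-\alpha}F[\mathcal S_j].$$
The summands have disjoint supports, and $\|F[\mathcal S_j]\|_\infty\le C2^j\le Ck_j^\alpha$. So $f\in\mathcal F$ for small $c_0>0$. By (13), a single polynomial of order $k$ approximates $f$ with error at most
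$$C\sum_jk_j^{-\alpha}\min\{1,(k_j/k)^s\}\le Ck^{-\alpha}.$$
Thus $f\in\mathcal M_\alpha$. By (12), $N_j=N(\mathcal S_j)\asymp k_j^{d'}$.

For $d=2$, set
$$k_j=2^{j\lceil2/a\rceil},\qquad\mathcal S_j=\bigcup_{i\le j}\mathcal S(i,k_j),\qquad f=1+c_0\sum_jk_j^{-\alpha}T_jF[\mathcal S_j].$$
Here $\|T_jF[\mathcal S_j]\|_\infty\le C4^j\le Ck_j^\alpha$, so again $f\in\mathcal F$ for small $c_0$. Inequality (13) and Lemma 4 give $f\in\mathcal M_\alpha$. By (12), $N_j=N(\mathcal S_j)=jk_j^2\asymp k_j^2\log k_j$.

In both cases put $\mu_j=k_j^{-2\alpha}/N_j$, so that $\rho(\mu_j)\asymp k_j^{-2\alpha}$. Consider any fit of fixed order $r$. Each of the $N_j$ test cubes of the $j$th summand either contains a cell of the fit or lies inside one. In the second case it contributes squared error at least $c\mu_j$, because $\phi$ is not a polynomial. Therefore
$$Q_r(f,\mu_j)\ge c\mu_jN_j\ge c\rho(\mu_j).$$
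The ratios $\mu_j/\mu_{j+1}$ are bounded, so monotonicity gives $Q_r(f,\lambda)\ge c\rho(\lambda)$ for all small $\lambda$. Theorems 1 and 2 now give both assertions. ∎

**Proof of Theorem 4.** Let $d=1$, $r>\alpha$ and $f_1,f_2\in\mathcal M_\alpha$. Each cell in the overlay of two RDPs is a cell of one of them. Hence, for $0\le t\le1$,
$$Q_*\big(tf_1+(1-t)f_2,\lambda\big)\le Q_r(f_1,\lambda)+Q_r(f_2,\lambda).$$
By Theorems 1 and 2, the right side is $O(\lambda^{2\alpha/(2\alpha+1)})$. Theorem 1 then gives convexity.

Now let $d\ge2$. Below, $C_j$ may depend on $j$ but not on $k$.

*Step 1: Two functions that are separately cheap.* Fix $j\ge1$ and put $\delta=4^{-j}$. An integer $i_0=i_0(j)\ge2$ will be chosen in Step 2. Let $k\ge2^{i_0}/\delta$ be a power of two.

Let $\mathcal S$ consist of those intervals of $\bigcup_{i\le j}\mathcal S(i,k)$ that lie in the first quarter of a dyadic interval of length $\delta$. Put $F=F[\mathcal S]$ and $N=N(\mathcal S)$. By (12),
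$$jk^d/4\le N\le C_jk^d .$$

Let $W$ range over the dyadic cubes of side $\delta$ whose first coordinate lies in one of the first $j$ layers. Put $e_W=\|F\|_{L_2(W)}^2$, so that $\sum_We_W=1$.

In each $W$ choose two dyadic subcubes of side $\delta/4$. The cube $W'$ lies in the first quarter of $W$ in the $x_1$ direction, and $W''$ lies in the second quarter. Define
$$\tilde F=\sum_We_W^{1/2}\,T_{W''}F[\mathcal S(i_0,\delta k)].$$
The functions $F$ and $\tilde F$ have mean zero, disjoint supports, and equal norms on every $W$. Both are bounded by $C_j$.

Both also satisfy (14) with $k$ in place of $k_j$, and with a constant independent of $j$. For $F$ this follows from (13). For $\tilde F$ and $M\ge k^d$, use the uniform partition of side $\delta/4$ with order $\lfloor\delta M^{1/d}/4\rfloor$, and apply (13) on each $W''$. For $M<k^d$, use the zero fit.

Put $u=F+\tilde F$. We will show that every $g$ with $D(g)\le N$ satisfies
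$$\|u-g\|^2+D(g)/N\ge c_1,\tag{15}$$
where $c_1\in(0,1)$ depends only on $d$ and $\phi$. We may assume that $g$ is the orthogonal projection of $u$ onto its model. All its orders are at most $C_jk$.

*Step 2: Large cells miss $\tilde F$.* Let $I$ be a cell of side at least $\delta$. In this step, norms and inner products are taken on $I$. We have $\|g\|\le\|u\|=\sqrt2\|\tilde F\|$.

Along lines in the $x_1$ direction, $\tilde F$ is supported on segments of length $2^{-i_0}/(4k)$, and it has mean zero on each. These segments are at distance at least $\delta/4$ from the two faces of $I$ normal to that direction.

For a univariate polynomial $p$ of order $k_I$, Legendre expansion gives
$$\int_{t_0}^{t_1}(t-t_0)(t_1-t)p'(t)^2dt\le k_I^2\int_{t_0}^{t_1}p(t)^2dt .$$
Combining this with Poincaré's inequality on the segments yields
$$|\langle g,\tilde F\rangle|\le\frac{2^{-i_0}}{4k}\cdot\frac{4k_I}{\delta}\,\|g\|\,\|\tilde F\|.$$
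The bound on $k_I/k$ does not involve $i_0$. We can therefore choose $i_0$, depending on $j$ but not on $k$, so that the right side is at most $\|\tilde F\|^2/2$.

Then $\langle u-g,\tilde F\rangle\ge\|\tilde F\|^2/2$, and Cauchy–Schwarz gives
$$\|u-g\|_{L_2(I)}^2\ge\tfrac14\sum_{W\subset I}e_W.\tag{16}$$

*Step 3: Small cells make $F$ expensive.* Every $W$ not covered by Step 2 is a union of cells. On $W'$, the function $u=F$ is periodic in $x_1$. Its period $\ell_W$ is the side length of its test cubes there.

For a cell $I$ meeting $W'$, let $L=I\cap W'$. This is a dyadic cube, say of side $\ell$. We claim that
$$\|u-g\|_{L_2(L)}^2+\frac{\nu(k_I)}N\ge\frac{c|L|}{N\ell_W^d}.$$
If $k_I\ge\ell/(2\ell_W)$, the second term suffices. Otherwise $L$ spans more than $2k_I$ full periods. On each line in the $x_1$ direction, $g$ then keeps one sign on at least half of those periods. Since $\phi$ takes both signs, the squared error on each such period is at least a fixed fraction of the squared norm of $F$ there. This proves the claim.

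Summing over $L$ gives
$$\|u-g\|_{L_2(W)}^2+\frac1N\sum_{I\subset W}\nu(k_I)\ge c\|F\|_{L_2(W')}^2=c\,4^{1-d}e_W .$$
Together with (16), this proves (15).

*Step 4: The densities.* For each $j$, let $F_j,\tilde F_j,N_j$ be the objects just constructed, with $k=k_j$. Choose the $k_j$ so that $k_{j+1}\ge2k_j$, and so large that every summand below is bounded by $1/2$:
$$f_1=1+\sum_jk_j^{-\alpha}T_jF_j,\qquad f_2=1+\sum_jk_j^{-\alpha}T_j\tilde F_j .$$
Both functions are densities in $\mathcal F$. By Lemma 4 and (2), both lie in $\mathcal M_\alpha$.

Put $M_j=c_1N_j/2\ge cjk_j^d$. Restricting a fit to $I_j$ does not increase its size, so (15) gives
$$\sigma_{M_j}\Big(\frac{f_1+f_2}2\Big)\ge ck_j^{-\alpha}\ge cj^{\alpha/d}M_j^{-\alpha/d}$$
for all large $j$. By (2), the mixture is not in $\mathcal M_\alpha$. ∎

## REFERENCES

[1] R. Willett and R. Nowak, "Multiscale density estimation," manuscript, 2003. See also "Multiscale Poisson intensity and density estimation," *IEEE Trans. Inform. Theory*, vol. 53, 2007.

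[2] E. Kolaczyk and R. Nowak, "Multiscale likelihood analysis and complexity penalized estimation," *Ann. Statist.*, vol. 32, 2004.

[3] N. Akakpo, "Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection," arXiv:1102.3108.

[4] F. Autin, E. Le Pennec, J.-M. Loubes, and V. Rivoirard, "Maxisets for model selection," arXiv:0802.4192.

[5] R. DeVore and K. Scherer, "Variable knot, variable degree spline approximation to $x^\beta$," in *Quantitative Approximation*, Academic Press, 1980.

[6] P. Binev, "Tree approximation for $hp$-adaptivity," *SIAM J. Numer. Anal.*, vol. 56, 2018.

[7] C. Canuto, R. Nochetto, R. Stevenson, and M. Verani, "Convergence and optimality of $hp$-AFEM," arXiv:1503.03996.

[8] F. Gaspoz and P. Morin, "Approximation classes for adaptive higher order finite element approximation," *Math. Comp.*, vol. 83, 2014.

[9] R. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, 1998.

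[10] I. Babuška, B. Szabó, and I. Katz, "The $p$-version of the finite element method," *SIAM J. Numer. Anal.*, vol. 18, 1981.

[11] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer, 2013.

[12] A. Barron and T. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, 1991.

[13] A. Cohen and J.-M. Mirebeau, "Adaptive and anisotropic piecewise polynomial approximation," arXiv:1101.1587.

[14] R. DeVore and G. Lorentz, *Constructive Approximation*, Springer, 1993.
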